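# The critical dwell time of a robust fixed-time consensus algorithm with measurement errors under switching topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the robustness of the node-wise fixed-time consensus protocol of Aldana-López et al. extends to inexact measurements. With exact measurements, that protocol rejects bounded disturbances however short the dwell time is. We consider $n\ge5$ single integrators with identical gains, switching among connected undirected graphs with unit weights. The relay amplitude is $Z$, the disturbances are bounded by $L<Z$, the measurement errors are bounded by $\varepsilon\le1$, and the dwell time is $c\varepsilon$. We find the exact threshold $c^*$ between two behaviors. If $c>c^*$, the disagreement is $O(\varepsilon)$ after a fixed time. If $c<c^*$, constant biases, constant disturbances and periodic switching among paths repeatedly push the disagreement above a level independent of $\varepsilon$, even from exact consensus. The threshold equals $(n-1)(n-2)/(4(Z-L))$ when $Z\le(n+1)L/2$, and is always asymptotic to $n^2/(4(Z-L))$. For errors in the shared states, we also find the sharp relay amplitude above which the edge-wise protocol needs no dwell time.

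## 1. Introduction

Consensus protocols make a group of agents agree on a value by exchanging information with their neighbors [4]. Nonsmooth protocols can do so in finite time [5, 6], and fixed-time stability [7] bounds that time independently of the initial state. Adding a relay term allows exact agreement despite persistent disturbances.

Two forms of protocol are in use. The *edge-wise* form applies a nonlinearity to each relative state. The *node-wise* form applies it once, to the sum of the relative states. Aldana-López, Gómez-Gutiérrez, Defoort, Sánchez-Torres and Muñoz-Vázquez [1] studied robust versions of both. Their Theorem 4 gives fixed-time consensus for the node-wise form under every non-Zeno switching among connected graphs, once the relay amplitude dominates the disturbance. This condition involves neither the graphs nor the dwell time. Related results without disturbances appear in [2, 3]. All these results assume exact measurements.

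Imperfect information has been studied for other protocols. Bauso, Giarré and Pesenti [8] treat convergence to a tube under bounded measurement errors and switching. Shi and Johansson [9] characterize robust consensus for diffusive dynamics, and De Persis and Frasca [10] design robust self-triggered ternary controllers. It is also classical that discontinuous feedback can be sensitive to small measurement errors [11]. To our knowledge, no earlier work decides whether the node-wise relay protocol has this sensitivity under switching, or which dwell time removes it.

In this paper, we answer both questions for identical gains and unit weights. For five or more agents, Theorem 4 of [1] has no error margin that is uniform in the switching signal. An arbitrarily small sensor bias can split the network by a fixed amount, even without disturbances. We then compute the exact ratio of dwell time to error level at which this stops. The lower bound comes from a group of agents that advances like a conveyor belt. The upper bound comes from a function that averages the highest state of a group with several of its lowest states. The two bounds match for every relay amplitude above the disturbance bound.

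Section 2 collects the preliminaries. Section 3 proves the two bounds and evaluates the threshold. Section 4 compares the result with earlier work and with the edge-wise protocol, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Graph theory

All graphs are undirected and connected, have unit weights, and share the vertex set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. We write $j\sim i$ for adjacent vertices. The Laplacian is given by $(\mathcal Qz)_i=\sum_{j\sim i}(z_i-z_j)$.

**Definition 1.** A switched network $\mathcal X_{\sigma(t)}$ has *dwell time* $\tau>0$ if consecutive switching instants are at least $\tau$ apart.

**Lemma 1.** *If $z_1\ge\dots\ge z_n$, then $\sum_{i\le j}(\mathcal Qz)_i\ge z_j-z_{j+1}$ for $j<n$. For $j=n$ the sum is zero.*

*Proof.* The sum equals the total of $z_i-z_l$ over the edges with $i\le j<l$. Each term is at least $z_j-z_{j+1}\ge0$, and for $j<n$ connectivity provides such an edge. ∎

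**Lemma 2.** *Let $A\subsetneq\mathcal V$ have $l$ elements. There is a vector $w$ with $w=0$ outside $A$ and $\mathcal Qw=1$ on $A$. It satisfies $0\le w_i\le\binom{l+1}2$.*

*Proof.* The principal submatrix of $\mathcal Q$ indexed by $A$ is positive definite, so $w$ exists. At a minimum of $w$ one has $(\mathcal Qw)_i\le0$, so $w>0$ on $A$. Relabel the vertices so that $w$ is nonincreasing. Lemma 1 gives $w_j-w_{j+1}\le j$ for $j\le l$, and $w_{l+1}=0$. Summing proves the bound. ∎

### 2.2. On solutions of discontinuous systems

A solution is a locally absolutely continuous function that satisfies the equations almost everywhere, with $\operatorname{sign}(0)$ allowed to take any value in $[-1,1]$. This includes all Filippov solutions, and local solutions exist [12]. The results of Section 3 hold for every solution.

We repeatedly use a standard fact. Given finitely many absolutely continuous functions, at almost every time all are differentiable, and those with equal values have equal derivatives. Hence their maximum, their minimum and each order statistic have, almost everywhere, the derivative of any function attaining them.

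## 3. Main results

### 3.1. Problem statement

Let $\kappa,\zeta,\alpha,\beta,p,q,k>0$, with $kp<1$ and $\nu:=kq>1$. Define

$$
g(z)=\kappa(\alpha|z|^p+\beta|z|^q)^k\operatorname{sign}(z),\qquad Z=\kappa\zeta,\qquad \phi(z)=g(z)+Z\operatorname{sign}(z).
$$

With identical gains and measurement errors $\eta_i$, the node-wise protocol of [1] gives

$$
\dot x_i=\phi(e_i+\eta_i(t))+d_i(t),\qquad e_i=\sum_{j\sim i}(x_j-x_i), \tag{1}
$$

where adjacency refers to $\mathcal X_{\sigma(t)}$. The signals $\eta_i$ and $d_i$ are measurable and satisfy

$$
|\eta_i(t)|\le\varepsilon,\qquad |d_i(t)|\le L,\qquad 0<\varepsilon\le1,\qquad 0\le L<Z. \tag{2}
$$

Write $b=Z-L$ for the margin of the relay and $R=\max_ix_i-\min_ix_i$ for the disagreement. Solutions exist for all $t\ge0$ by Lemma 6 in the Appendix. If $x$ is a solution, then $-x$ is a solution for the signals $-\eta$ and $-d$.

**Definition 2.** A ratio $c>0$ is *safe* if there are $K$ and $T$ such that, for every $\varepsilon\in(0,1]$, every switched network with dwell time $c\varepsilon$ and all signals satisfying (2), every solution has $R(t)\le K\varepsilon$ for $t\ge T$.

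It is *unsafe* if there is $R_0>0$ such that, for every $\varepsilon\in(0,1]$, some such network and signals make every solution satisfy $\limsup_{t\to\infty}R(t)\ge R_0$.

The constants may depend on $c$, $n$, $L$ and the protocol, but not on $\varepsilon$ or the initial state. The two properties exclude each other, and the objective is to locate the boundary between them.

**Remark 1.** As in the problem statement of [1], we bound each disturbance separately. The theorems of [1] bound the Euclidean norm of $d$, and the hypothesis of their Theorem 4 holds whenever $Z>\sqrt n\,L$. Such tunings are covered by (2).

### 3.2. The critical dwell time

For an integer $m\ge1$ and $c,s>0$, define

$$
v_m(c,s)=\min_{1\le r\le m}\frac1r\left[(r-1)s+\frac1c\binom{m-r+1}2\right], \tag{3}
$$

$$
F(c,s)=\max_{1\le m\le n-1}\big[v_m(c,s)+v_{n-m}(c,s)\big].
$$

We omit $s$ when $s=2Z$. By Lemma 5 in the Appendix, $v_m(c,s)$ is the unique solution of

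$$
v=\sum_{j=1}^{m-1}\min\{s-v,\;j/c\}. \tag{4}
$$

These quantities have a simple meaning. Consider $m$ agents with nearly equal states, lying well above the others. At least one of them is linked to the rest and is pulled down. The remaining ones may be misled into moving up. We show that, apart from the effect of $g$, the greatest sustained upward velocity of the group is $v_m(c)-b$. Thus the sign of $F(c)-2b$ decides whether two groups can separate.

#### 3.2.1. Loss of consensus under fast switching

We first construct the motion of one group. Label its $m$ agents by the integers modulo $m$. During the phase $[l\tau,(l+1)\tau)$, connect them by the path

$$
l+1,\;l+2,\;\dots,\;l+m. \tag{5}
$$

The end agent $l+m\equiv l$ is the *gate* of that phase. Two groups will be joined through their gates. Cyclic relabeling of two groups joined by one edge was used, with stars, by Olshevsky and Tsitsiklis [13] to slow down a linear algorithm. The profile below is specific to the relay.

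**Lemma 3.** *Let $c,s,\tau>0$ and $v=v_m(c,s)$. There is a continuous, piecewise linear function $y:[0,\infty)\to\mathbb R^m$ with $|y_i(t)-vt|\le2v\tau$ such that, for almost every $t$ and every $i$:*

*(a) $0\le\dot y_i\le s$;*

*(b) if $\dot y_i>0$, then $i$ is not the gate and $\sum_{j\sim i}(y_j-y_i)\ge-\tau/c$ in the path (5).*

*Proof.* For $m=1$ take $y=0$. For $m\ge2$ and $0\le j\le m-1$, set

$$
h_j=\tau\min\{s-v,\;j/c\},\qquad y_j(0)=-(h_0+\dots+h_j).
$$

Then $h_0=0$ and $0\le h_{j+1}-h_j\le\tau/c$. By (4), $y_{m-1}(0)=-v\tau$.

In the first phase the path is $1,\dots,m-1,0$. Keep the gate at $y_0=0$ and move the other agents in two stages.

1. During a time $(h_{m-1}-h_1)/s$, raise each $y_j$, $j\ge1$, by $h_j-h_1$ at constant speed.
2. During a time $(v\tau+h_1)/s$, raise $y_1,\dots,y_{m-1}$ at speed $s$.

The stages last $(v\tau+h_{m-1})/s\le\tau$ in total. All agents rest for the remainder of the phase. At its end, $y_j(\tau)=v\tau+y_{j-1}(0)$ for every $j$ modulo $m$. We can therefore extend $y$ continuously by

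$$
y_j(t+\tau)=v\tau+y_{j-1}(t).
$$

This shift agrees with (5), so it suffices to check the first phase. There $|y_j|\le v\tau$, which gives the bound on $y_j-vt$. Property (a) is immediate.

To prove (b), let $\theta\in[0,1]$ be the completed fraction of the first stage, with $\theta=1$ during the second. Then

$$
y_{j-1}-y_j=(1-\theta)h_j+\theta h_{j-1},\qquad 2\le j\le m-1.
$$

We evaluate the sum in (b) at each moving agent $j$.

- For $2\le j\le m-2$, it equals $(1-\theta)(h_j-h_{j+1})+\theta(h_{j-1}-h_j)$.
- For $j=m-1\ge2$, it is at least $h_{m-2}-h_{m-1}$, because $y_0=0$ and $y_{m-1}\le y_{m-1}(\tau)=h_{m-1}$.
- Agent $1$ moves only in the second stage. Its sum then equals $-h_1$ if $m\ge3$, and is at least $-h_1$ if $m=2$.

Each of these quantities is at least $-\tau/c$. ∎

**Theorem 1.** *Let $c,\gamma>0$ satisfy*

$$
F(c,2Z+\gamma)>2(b+\gamma), \tag{6}
$$

*and let $R_0=g^{-1}(\gamma)/2$. There is $T>0$ with the following property. For every $\varepsilon\in(0,1]$, there are constant biases $\eta_i=\pm\varepsilon$, constant disturbances $d_i=\pm L$ and a periodic switching among paths with dwell time $c\varepsilon$, under which every solution of (1) has $R>R_0$ somewhere in every time interval of length $T$.*

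*In particular, $c$ is unsafe if $F(c)>2b$.*

*Proof.* Put $s=2Z+\gamma$ and $\tau=c\varepsilon$. By continuity there are $c'>c$ and $m$ such that

$$
\mu:=v_m(c',s)+v_{n-m}(c',s)-2(b+\gamma)>0.
$$

Split the agents into an upper group $\mathcal U$ of size $m$ and a lower group $\mathcal L$ of size $n-m$. Set $(\eta_i,d_i)=(\varepsilon,L)$ on $\mathcal U$ and $(\eta_i,d_i)=(-\varepsilon,-L)$ on $\mathcal L$. Connect each group as in (5) and join the two gates. Every resulting graph is a path.

Suppose that $R\le R_0$ throughout an interval of length $T$. All degrees are at most two, so $e_i\ge-2R_0$. Hence, for $i\in\mathcal U$,

$$
\dot x_i\ge-(b+\gamma)\ \text{ always},\qquad \dot x_i\ge Z+L=s-(b+\gamma)\ \text{ if } e_i>-\varepsilon. \tag{7}
$$

Take $y$ from Lemma 3, with $c'$ in place of $c$. Let $Y=\min_{i\in\mathcal U}(x_i-y_i)$, and let $i$ attain this minimum.

If $\dot y_i=0$, the first inequality in (7) gives $\dot x_i-\dot y_i\ge-(b+\gamma)$. If $\dot y_i>0$, then $i$ is not the gate, so all its neighbors belong to $\mathcal U$. Minimality then yields

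$$
e_i\ge\sum_{j\sim i}(y_j-y_i)\ge-\tau/c'>-\varepsilon,
$$

and the second inequality in (7) gives the same conclusion. Thus $\dot Y\ge-(b+\gamma)$ almost everywhere.

Since $|y_i-v_m(c',s)t|\le2sc$, the value $\min_{\mathcal U}x$ increases over the interval by at least $(v_m(c',s)-b-\gamma)T-4sc$. The same argument applies to $-x$ on $\mathcal L$. Therefore $\min_{\mathcal U}x-\max_{\mathcal L}x$ increases by at least $\mu T-8sc$. This difference stays in $[-R_0,R_0]$, which is impossible for $T>(2R_0+8sc)/\mu$.

Finally, if $F(c)>2b$, then (6) holds for small $\gamma$ by continuity. ∎

**Example 1.** Take $n=5$, $Z=2$ and $L=1$, with four agents in the upper group. For $c=3$ and $s=4$, one phase of Lemma 3 carries the profile $\varepsilon(0,-1,-3,-6)$ to $\varepsilon(0,6,5,3)$. This is the same profile, relabeled and raised by $6\varepsilon$. The relay margin recovers $2b\tau=2\tau$ per phase, so the two effects balance at $\tau=3\varepsilon$. Theorem 3 below confirms that this is the exact threshold.

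**Remark 2.** A stronger relay increases the error that can be forced. Let $n$ be even, $c\le1/(Z+L)$ and

$$
0<\gamma<\tfrac n2(Z+L)-2Z.
$$

With $m=n/2$ and $s=2Z+\gamma$, we have $s/m<Z+L\le1/c$. Lemma 5(c) gives $v_m(c,s)=s-s/m>b+\gamma$, so (6) holds.

#### 3.2.2. Convergence analysis under slow switching

We now show that no choice of graphs, errors and disturbances moves a group faster than the construction above.

**Lemma 4.** *Let the dwell time be $c\varepsilon$, and let $\mathcal C\subsetneq\mathcal V$ have $m\ge1$ elements. Suppose that, throughout $[t_0,t_1]$, the states in $\mathcal C$ differ by at most $\rho$ and exceed every other state by more than $n\rho+\varepsilon$. Let $r$ attain the minimum in (3) for $s=2Z$, and define*

$$
\Lambda(x)=\frac1r\Big(\max_{i\in\mathcal C}x_i+\text{the sum of the } r-1 \text{ smallest states in }\mathcal C\Big).
$$

*Then, with $\omega=g(n\rho+\varepsilon)$,*

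$$
\Lambda(x(t_1))-\Lambda(x(t_0))\le\big(v_m(c)-b+\omega\big)(t_1-t_0)+n^2\varepsilon. \tag{8}
$$

*Proof.* Put $y_i=x_i+bt$ and $H=\binom{m-r+1}2$. For $i\in\mathcal C$ we have $e_i\le n\rho$. Hence

$$
\dot y_i\le2Z+\omega\ \text{ always},\qquad \dot y_i\le0\ \text{ if } e_i<-\varepsilon.
$$

Consider a subinterval $[t',t'']$ on which the graph is constant, and set $D=(2Z+\omega)(t''-t')$. No $y_i$ with $i\in\mathcal C$ rises by more than $D$ on it. We claim that

$$
r\Lambda(y(t''))\le r\Lambda(y(t'))+(r-1)D+H\varepsilon. \tag{9}
$$

By connectivity, some $o\in\mathcal C$ has a neighbor outside $\mathcal C$. The separation hypothesis gives $e_o<-\varepsilon$, so $y_o$ is nonincreasing. Let $B$ consist of $o$ and the $r-1$ agents of $\mathcal C\setminus\{o\}$ that are lowest at time $t'$. Denote the values of $y(t')$ at these $r-1$ agents by $a_1\le\dots\le a_{r-1}$. The set $B$ consists of $r-1$ lowest agents of $\mathcal C$ and one further agent, so

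$$
y_o(t')+a_1+\dots+a_{r-1}\le r\Lambda(y(t')). \tag{10}
$$

Let $M=\max_iy_i(t')$ and $N=\max\{M,a_{r-1}+D\}$, with $N=M$ if $r=1$. Put $A=\mathcal C\setminus B$. Every agent outside $A$ satisfies $y_i\le N$ on $[t',t'']$. Lemma 2 applied to $A$ gives a vector $w$ with $0\le w_i\le H$.

For $\varepsilon'>\varepsilon$, consider $Y=\max_{i\in\mathcal V}(y_i-\varepsilon'w_i)$. Initially $Y\le N$. Whenever $Y>N$, any maximizing agent $i$ belongs to $A$ and satisfies

$$
e_i\le\varepsilon'\sum_{j\sim i}(w_j-w_i)=-\varepsilon'<-\varepsilon.
$$

Thus $\dot Y\le0$ at almost every such time, and $Y\le N$ throughout. Letting $\varepsilon'\downarrow\varepsilon$ gives

$$
\max_iy_i(t'')\le N+H\varepsilon. \tag{11}
$$

If $N=M$, the maximum rises by at most $H\varepsilon$. The sum of the $r-1$ smallest values in $\mathcal C$ rises by at most $(r-1)D$, so (9) holds.

Otherwise $r\ge2$ and $N=a_{r-1}+D$. Using $o$ and the agents that started at $a_1,\dots,a_{r-2}$, the sum of the $r-1$ smallest values in $\mathcal C$ at time $t''$ is at most

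$$
y_o(t')+a_1+\dots+a_{r-2}+(r-2)D.
$$

Adding (11) and applying (10) gives (9) again.

The switching instants divide $[t_0,t_1]$ into at most $(t_1-t_0)/(c\varepsilon)+2$ subintervals. Sum (9) over them and divide by $r$. By the choice of $r$, $\Lambda(y)$ rises by at most $(v_m(c)+\omega)(t_1-t_0)+2H\varepsilon$. Since $2H\le n^2$ and $\Lambda(y)=\Lambda(x)+bt$, this proves (8). ∎

**Theorem 2.** *If $F(c)<2b$, then $c$ is safe.*

*Proof.* By Lemma 6 there is $R_1$ such that every solution has $R\le R_1$ for $t\ge1$. From then on,

$$
|\dot x_i|\le U:=Z+L+g(nR_1+1).
$$

Fix $0<\mu<2b-F(c)$ and put $\theta=1/(4U)$. We claim that there is $K>0$, common to all $\varepsilon$, networks, signals and solutions, such that

$$
t\ge1,\quad R(t)\ge K\varepsilon\quad\Longrightarrow\quad R\big(t+\theta R(t)\big)\le(1-\mu\theta)R(t). \tag{12}
$$

Suppose not. Then there are solutions $x^l$, error levels $\varepsilon_l$ and times $t_l\ge1$ at which the conclusion fails, with $\varrho_l:=R(x^l(t_l))\in(0,R_1]$ and $\varepsilon_l/\varrho_l\to0$. Define

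$$
X^l(t)=\frac{x^l(t_l+\varrho_lt)-x^l_1(t_l)\mathbf 1}{\varrho_l},\qquad 0\le t\le\theta.
$$

These functions are uniformly bounded and their coordinates are $U$-Lipschitz. A subsequence converges uniformly to a function $X$ with

$$
R(X(0))=1,\qquad R(X(t))\ge\tfrac12,\qquad R(X(\theta))\ge1-\mu\theta. \tag{13}
$$

Take $t\in(0,\theta)$ at which all coordinates of $X$ are differentiable and equal coordinates have equal derivatives. Let $\mathcal C$ be the set of maximal coordinates of $X(t)$, and let $m=|\mathcal C|<n$. For small $h>0$, throughout $[t,t+h]$ these coordinates differ by at most $2Uh$ and exceed the others by more than $5nUh$.

For large $l$, Lemma 4 therefore applies to $x^l$ on $t_l+\varrho_l[t,t+h]$, with $\rho=3Uh\varrho_l$ and $n\rho+\varepsilon_l\le4nUh\varrho_l$. Dividing (8) by $\varrho_l$ and passing to the limit gives

$$
\Lambda(X(t+h))-\Lambda(X(t))\le\big(v_m(c)-b+g(4nUR_1h)\big)h.
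$$

All coordinates in $\mathcal C$ share their value and derivative at $t$, and $\Lambda$ is an average of some of them. Letting $h\downarrow0$, we obtain

$$
\frac{d}{dt}\max_iX_i\le v_m(c)-b.
$$

By symmetry, $-\frac{d}{dt}\min_iX_i\le v_{m'}(c)-b$, where $m'\le n-m$ is the number of minimal coordinates. Lemma 5(b) now gives

$$
\frac{d}{dt}R(X)\le F(c)-2b<-\mu
$$

almost everywhere. This contradicts (13) and proves (12).

Apply (12) repeatedly, starting at $t=1$. Each step lasts at least $\theta K\varepsilon$ and reduces $R$ by at least $\mu$ times its duration. Hence $R<K\varepsilon$ at some time in $[1,T]$, where $T=1+R_1/\mu$.

Suppose that $R(t)>\frac32K\varepsilon$ at a later time $t$. Let $t'<t$ be the last time at which $R=K\varepsilon$. Since $R$ is $2U$-Lipschitz, $t-t'>\theta K\varepsilon$. But (12) gives $R(t'+\theta K\varepsilon)<K\varepsilon$, contradicting the choice of $t'$. Therefore $R(t)\le\frac32K\varepsilon$ for all $t\ge T$. ∎

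#### 3.2.3. The value of the threshold

**Theorem 3.** *Let $n\ge5$ and $0\le L<Z$. The equation $F(c)=2(Z-L)$ has a unique solution $c^*>0$. Every $c>c^*$ is safe and every $c<c^*$ is unsafe. Moreover,*

$$
c^*\le\frac{(n-1)(n-2)}{4(Z-L)},\qquad\text{with equality if } Z\le\frac{n+1}2L. \tag{14}
$$

*As $n\to\infty$, uniformly in $Z$ and $L$,*

$$
c^*=\big(1-O(n^{-1/2})\big)\frac{n^2}{4(Z-L)}. \tag{15}
$$

*Proof.* The function $F$ is continuous, nonincreasing, and tends to zero as $c\to\infty$. For small $c$, Lemma 5(c) gives

$$
F(c)\ge v_2(c)+v_{n-2}(c)\ge2Z\left(\tfrac12+\tfrac23\right)>2b.
$$

Hence a solution exists.

Suppose that $c_1<c_2$ are both solutions, and let $m$ attain the maximum in $F(c_2)$. Neither $v_m$ nor $v_{n-m}$ can decrease between $c_1$ and $c_2$. By Lemma 5(c), they equal $2Z(1-1/m)$ and $2Z(1-1/(n-m))$ there. Their sum is $2b\le2Z$, which for $n\ge5$ forces $m\in\{1,n-1\}$.

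Put $a=2Z/(n-1)$. Then $2b=(n-2)a$, and Lemma 5(c) gives $a\le1/c_2<1/c_1$. Consequently $v_2(c_1)=\min\{Z,1/c_1\}>a$. Also $v_{n-2}(c_1)\ge(n-3)a$, because at $v=(n-3)a$ each of the $n-3$ terms in (4) is at least $a$. Thus $F(c_1)>2b$, a contradiction. The solution is unique, and Theorems 1 and 2 give the classification.

Next, let $c_0=\binom{n-1}2/(2b)$. Lemma 5(b) gives

$$
F(c_0)\le\frac1{c_0}\max_{1\le m\le n-1}\left[\binom m2+\binom{n-m}2\right]=2b,
$$

so $c^*\le c_0$. The condition $Z\le(n+1)L/2$ is equivalent to $(n-2)/c_0\le2Z-2b$. Under it, $v=2b$ solves (4) for $m=n-1$ and $c=c_0$. Hence $F(c_0)=2b$, which proves (14).

Finally, let $l=\lceil\sqrt{2n}\,\rceil$ and $m=n-l$, with $n$ large enough that $m\ge l$. Then $m-1\le\binom l2$ and $l-1\le\binom m2$. For $c=\left[\binom m2+\binom l2\right]/(2b)$ we have

$$
\frac{m-1}c\le2b-\frac1c\binom m2\le2Z-\frac1c\binom m2,
$$

and the same holds with $l$ in place of $m$. By (4), $v_m(c)=\binom m2/c$ and $v_l(c)=\binom l2/c$. Thus $F(c)\ge2b$ and $c^*\ge\binom{n-l}2/(2b)$. Together with (14), this proves (15). ∎

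**Example 2.** Take the following values from Example 2 of [1], with a common gain and unit weights:

$$
n=10,\quad p=1.5,\quad q=3,\quad k=0.5,\quad \alpha=1,\quad \beta=2,\quad \kappa=67.8472,\quad \zeta=0.0466,\quad L=1.
$$

Then $Z\approx3.162$, and (14) gives $c^*=18/(Z-1)\approx8.33$. For $c\le0.24$, Remark 2 allows any $\gamma\le14.48$, and $g(0.12)\approx14.40$. At such switching rates, biases of any positive size can repeatedly force $R>0.06$.

**Remark 3.** Replacing the relay by a thin boundary layer produces the same failure without measurement errors. Replace $\operatorname{sign}(e_i)$ in the relay term by the unit saturation of $e_i/\Delta$. Let $L>0$, let $n>4Z/L$ be even, and put $\varepsilon=\Delta L/(4Z)$. For small $\Delta$, an upper agent with $e_i>-\varepsilon$ has $\dot x_i\ge L/2$. The proof of Theorem 1 then applies with $\gamma=L/2$, $s=Z$, $m=n/2$ and $c=2/L$, since $v_m(c,s)=Z-Z/m>b+\gamma$. The disagreement repeatedly exceeds $g^{-1}(L/2)/2$, however thin the layer is.

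## 4. Comparison and discussion

Table 1 places these results next to the closest ones.

| Reference | Protocol | Disturbances | Measurement errors | Result under switching |
|---|---|---|---|---|
| [2, 3] | Node-wise | No | No | Fixed-time consensus |
| [1], Theorem 4 | Node-wise | Yes | No | Fixed-time consensus for any dwell time |
| [1], Theorem 6 | Edge-wise | Yes | No | Predefined-time consensus for any dwell time |
| Theorem 3 | Node-wise | Yes | In $e_i$ | Critical dwell time $c^*\varepsilon$ for $n\ge5$ |
| Theorem 4 | Edge-wise | Yes | In the shared states | Accuracy $O(\varepsilon)$ for any dwell time if $Z>Z^*$ |

*Table 1. The last two rows assume identical gains and unit weights.*

Theorem 3 does not contradict [1], whose common Lyapunov function is $R$. When several agents share the maximum, exact measurements force the whole group to follow its gate. A small error lets the other members move away before the gate changes. This is consistent with [14], where extra conditions are needed for a nonsmooth common Lyapunov function to remain valid for the convex hull of the modes.

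To compare the two protocols under the same errors, suppose that each agent broadcasts and uses $\hat x_i=x_i+\xi_i(t)$, with $|\xi_i|\le\varepsilon\le1$. The edge-wise protocol gives

$$
\dot x_i=\sum_{j\sim i}\phi(\hat x_j-\hat x_i)+d_i. \tag{16}
$$

As for Filippov solutions, the values of $\operatorname{sign}(0)$ at the two ends of an edge are opposite. Define

$$
Z^*=\frac{2L}n\left\lfloor\frac{n^2}4\right\rfloor.
$$

**Theorem 4.** *Consider these state errors, disturbances $|d_i|\le L$, and non-Zeno switching with no prescribed dwell time.*

*(a) For the node-wise protocol with $n\ge5$ and $Z>L$, there is $R_0>0$ such that, for every $\varepsilon$, some switching and signals make every solution satisfy $\limsup R\ge R_0/2$.*

*(b) If $Z>Z^*$, there are $K$ and $T$, independent of $\varepsilon$, the switching, the signals and the initial state, such that every solution of (16) satisfies $R(t)\le K\varepsilon$ for $t\ge T$.*

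*(c) Let every agent's input be the same function $f$ of its multiset of readings $\hat x_j-\hat x_i$, $j\sim i$, with $f=0$ when all readings vanish. Suppose that, for some $R_0>0$, $|f|\le Z^*$ whenever one reading is $\pm R_0$ and the others vanish. Then, for every $\varepsilon$, some switching and signals admit a solution with $R\ge R_0-2\varepsilon$ at all times.*

*Proof.* (a) Choose $c$ and $\gamma$ satisfying (6), and use the construction of Theorem 1 with error level $\varepsilon_1=\min\{\varepsilon/n^2,R_0/n\}$. In each phase, let $w^+$ and $w^-$ be given by Lemma 2 for the non-gate agents of $\mathcal U$ and of $\mathcal L$. Set $\xi=\varepsilon_1(w^--w^+)$, so that $|\xi_i|\le\varepsilon$.

The induced error $\eta=-\mathcal Q\xi$ equals the required bias at every non-gate agent. At the gates, $|\eta_i|\le n\varepsilon_1\le R_0$. The proof of Theorem 1 uses only the first inequality of (7) at a gate, and it remains valid while $R\le R_0/2$. That proof therefore applies.

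(b) Let $\delta=x-\frac1n(\mathbf 1^Tx)\mathbf 1$ and $V=\|\delta\|_2$, so that $R/2\le V\le\sqrt n\,R$. There are $C_1,C_2>0$, independent of $\varepsilon$, such that

$$
z\,\phi(z+z')\ge Z|z|+C_1|z|^{\nu+1}-C_2\varepsilon\qquad\text{whenever } |z'|\le2\varepsilon.
$$

Indeed, for $|z|\ge4\varepsilon$, the number $z+z'$ has the sign of $z$ and magnitude at least $|z|/2$. For $|z|<4\varepsilon$, every term is $O(\varepsilon)$.

The absolute differences across the edges sum to at least $R$, and one of them is at least $R/n$. Also $\delta^Td\le L\|\delta\|_1\le Z^*R$. To see this, maximize the convex function $\|\delta\|_1$ over $x\in[0,R]^n$: its values at the vertices are $2m(n-m)R/n$. Summing over the edges gives

$$
V\dot V\le-(Z-Z^*)R-C_1(R/n)^{\nu+1}+n^2C_2\varepsilon.
$$

Hence there are $C_3,C_4>0$ such that $\dot V\le-C_3(1+V^\nu)$ whenever $V\ge C_4\varepsilon$. Since $\nu>1$, the claim follows.

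(c) Take cliques of sizes $m=\lfloor n/2\rfloor$ and $n-m$, starting at $R_0$ and $0$. Join them by one edge, which runs periodically through all $m(n-m)$ pairs and stays at each for a time $\tau$. If the measured differences keep their initial values, only the two ends of this edge can have nonzero inputs. Call these inputs $J_1$ and $J_2$.

Apply these inputs, together with the disturbance $d_0$ on the first clique and $-d_0$ on the second, where

$$
d_0=\frac12\left(\frac{J_2}{n-m}-\frac{J_1}m\right),\qquad |d_0|\le\frac{nZ^*}{2m(n-m)}=L.
$$

All agents then have the same mean velocity $\bar v$ over a period. For small $\tau$, the error $\xi(t)=x(0)+\bar vt\mathbf 1-x(t)$ satisfies $|\xi_i|\le\varepsilon$. It keeps the measured differences at their initial values, so the trajectory solves the closed loop and has $R\ge R_0-2\varepsilon$. ∎

Part (c) applies to (16) whenever $Z<Z^*$, so the threshold in (b) is sharp. Moreover, no protocol in the class of (c) can lower it. Tolerating both disturbances and state errors at every switching rate requires an amplitude of about $nL/2$, and the edge-wise form achieves this. For $n\ge5$, no relay amplitude above $L$ suffices for the node-wise form.

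## 5. Conclusion

For at least five agents with identical gains and unit weights, the node-wise protocol of [1] needs a dwell time proportional to the measurement error. We determined the exact constant, which grows quadratically with the number of agents. Above it the accuracy is $O(\varepsilon)$ after a fixed time. Below it the worst-case disagreement does not vanish with $\varepsilon$.

The boundary case $c=c^*$ is not decided here. The accuracy constant in Theorem 2 comes from a compactness argument and is not explicit. General weights and unequal gains also remain to be studied.

## Appendix A. Some auxiliary inequalities

**Lemma 5.** *The quantities (3) have the following properties.*

*(a) $v_m(c,s)$ is the unique real solution of (4).*

*(b) $0\le v_m\le\min\{s(1-1/m),\binom m2/c\}$ and $v_m\le v_{m+1}$.*

*(c) For $m\ge2$, $v_m=s(1-1/m)$ if and only if $s/m\le1/c$. If $v_m(c,s)<s(1-1/m)$, then $v_m(c',s)<v_m(c,s)$ for all $c'>c$.*

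*Proof.* Let $T_r$ be the $r$th expression minimized in (3). Since $j/c$ increases with $j$, the right side of (4) equals

$$
\min_{1\le r\le m}\left[(r-1)(s-v)+\frac1c\binom{m-r+1}2\right].
$$

Thus (4) says that $\min_r r(T_r-v)=0$, which holds exactly when $v=\min_rT_r$. This proves (a).

The choices $r=m$ and $r=1$ give the upper bounds in (b). The right side of (4) is nonincreasing in $v$, and passing from $m$ to $m+1$ adds a nonnegative term at $v=v_m$. Hence $v_{m+1}\ge v_m$.

The value $v=s(1-1/m)$ solves (4) exactly when every term equals $s/m$, that is, when $s/m\le1/c$. If $v_m$ is smaller, the minimum in (3) is attained at some $r<m$, and that $T_r$ is strictly decreasing in $c$. ∎

The next proof uses geometrically weighted order statistics, a device of Hendrickx and Tsitsiklis [15].

**Lemma 6.** *Every solution of (1)–(2) exists for all $t\ge0$. There is $R_1$, depending only on $n$, $L$ and the protocol, such that $R(t)\le R_1$ for all $t\ge1$.*

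*Proof.* Write $e^\pm=\max\{\pm e,0\}$. For $z\ge0$ we have $\kappa\beta^kz^\nu\le g(z)\le C(1+z^\nu)$ for some $C$. Since $\varepsilon\le1$, there are $C_1,C_2,C_3>0$ with

$$
\dot x_i\le C_2(e_i^+)^\nu-C_1(e_i^-)^\nu+C_3.
$$

Let $(j)$ denote the agent with the $j$th largest state. Lemma 1 gives

$$
e_{(j)}^+\le\sum_{i<j}e_{(i)}^-,\qquad \max_ie_i^-\ge\frac R{n^2},
$$

where the second bound uses a gap of at least $R/n$ between consecutive states.

Choose $0<\lambda\le1/2$ with $2\lambda C_2n^\nu\le C_1/2$, and set $W(x)=\sum_j\lambda^jx_{(j)}$. Almost everywhere,

$$
\dot W\le\sum_i\lambda^i(e_{(i)}^-)^\nu\big(-C_1+2\lambda C_2n^\nu\big)+C_3\le-\frac{C_1\lambda^n}2\left(\frac R{n^2}\right)^\nu+C_3.
$$

The same estimate holds for $W(-x)$. The function

$$
V=W(x)+W(-x)=\sum_{j\le n/2}(\lambda^j-\lambda^{n+1-j})\big(x_{(j)}-x_{(n+1-j)}\big)
$$

satisfies $\lambda R/2\le V\le R$. Hence $\dot V\le-C_4V^\nu+2C_3$ for some $C_4>0$. It follows that $R$ and the velocities are bounded along each solution, which excludes finite escape. Since $\nu>1$, scalar comparison bounds $V$ on $[1,\infty)$ independently of $V(0)$. ∎
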